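# SPURIOUS MINIMIZERS, ERROR BOUNDS AND AUXILIARY VARIABLES IN SMOOTH REFORMULATIONS OF WEIGHTED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The Levenberg-Marquardt (LM) method can be applied to a weighted linear complementarity problem after the complementarity conditions are replaced by smooth equations that do not depend on the linear data. The resulting system should have no spurious local minimizers and should satisfy the local error bound at strictly complementary solutions. For $C^1$ equations whose auxiliary variables are locally bounded on the zero set, we prove that both properties can hold for all monotone problems if and only if there are at least as many auxiliary variables as zero weights. In particular, no $C^1$ complementarity function has both properties when some weight is zero. An explicit square $C^\infty$ system attains the bound. For sufficient and strictly feasible problems, with the linear equations eliminated, a nonmonotone LM method drives its residual to zero from every starting point. The convergence is quadratic for almost all right-hand sides if the LM exponent lies in $[1,2]$. We also treat arbitrary reformulations with bounded level sets and no spurious stationary points. None of them is polynomial in the unknowns and the data, and none is real analytic when some weight is zero.

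**Keywords** Weighted linear complementarity problem, Levenberg-Marquardt method, complementarity function, local error bound, spurious local minimizer.

**MSC(2010)** 90C33, 65K05, 90C30.

## 1. Introduction

This paper concerns the weighted linear complementarity problem (wLCP) of Potra [18],

$$x\ge 0,\quad s\ge 0,\quad Px+Qs+Ry=a,\quad xs=w, \tag{1.1}$$

in the unknowns $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$. There are $n+m$ linear equations, $R$ has full column rank ($m=0$ is allowed), $w\ge0$, and products of vectors are componentwise. Let

$$\mathcal I_0=\{i: w_i=0\},\qquad \mathcal I_+=\{i:w_i>0\},\qquad n_0=|\mathcal I_0|.$$

Zero weights occur in the Fisher market model [18], and the ordinary linear complementarity problem has $n_0=n$.

The problem is *sufficient* [19] if, for some $\kappa\ge0$, the equation $P\Delta x+Q\Delta s+R\Delta y=0$ implies

$$(1+4\kappa)\sum_{\Delta x_i\Delta s_i>0}\Delta x_i\Delta s_i+\sum_{\Delta x_i\Delta s_i<0}\Delta x_i\Delta s_i\ge0. \tag{1.2}$$

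It is *monotone* if this holds with $\kappa=0$, and *strictly feasible* if the linear equations have a solution with $x,s>0$. A solution of (1.1) is *strictly complementary* if $x+s>0$, and *degenerate* otherwise.

A common approach is to write (1.1) as a system $F(z)=0$ and apply the Levenberg-Marquardt (LM) method. Its global theory provides stationary points of $\|F\|^2$. Its local theory rests on the *local error bound* at a zero $z^*$: for some $c>0$,

$$\|F(z)\|\ge c\,\mathrm{dist}(z,F^{-1}(0))\quad\text{for all $z$ near $z^*$}. \tag{1.3}$$

Yamashita and Fukushima [22] and Fan and Yuan [9] derived quadratic convergence from (1.3) for smooth $F$. Zhao and Tang [23] extended this theory to a nonmonotone method with a general LM parameter and applied it to (1.1). Call a stationary point or local minimizer of $\|F\|^2$ *spurious* if it is not a zero of $F$. For the theory to yield solutions of (1.1), the system should be smooth and should have two properties on every monotone problem:

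**(G)** There are no spurious local minimizers.

**(L)** The local error bound holds at every strictly complementary zero.

Any two of these three requirements can be met by a complementarity function, that is, by one equation $\phi(x_i,s_i)=0$ for each pair. Take $w=0$. The Fischer-Burmeister function $\alpha+\beta-\sqrt{\alpha^2+\beta^2}$ [10] has (G) and (L) [7, 8], but is not differentiable at the origin. Its cube is $C^1$ and has (G), but its gradient vanishes at every solution. Mangasarian [15] introduced smooth functions that are regular at strictly complementary points. The function used in [23] for a weight $c\ge0$,

$$\phi^c(\alpha,\beta)=(\alpha+\beta)^3-(\alpha^2+\beta^2+2c)^{3/2}, \tag{1.4}$$

is of this last kind. The classical objection to smooth functions is that their Jacobians are singular at degenerate solutions [7, Section 9.1]. This affects only a null set of data, and it does not decide whether all three requirements can be met together.

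One may also add variables. Stein [21] lifted the complementarity set to a smooth curve, and Ding and Wright [6] studied squared variables. Such parametrizations create new stationary points, a phenomenon analyzed in general by Levin, Kileel and Boumal [12].

We determine exactly when the three requirements are compatible. We allow any $C^1$ equations $\Phi(x,s,t)=0$ with $t\in\mathbb R^\ell$, separable or not, that describe the weighted complementarity conditions independently of $(P,Q,R,a)$. We assume that $t$ is locally bounded on the zero set. Our main result is that

$$\text{such a $\Phi$ with (G) and (L) exists}\iff \ell\ge n_0. \tag{1.5}$$

The case $\ell=0$ rules out every $C^1$ complementarity function as soon as one weight is zero. For $\ell=n_0$ we give a square $C^\infty$ system that has no spurious stationary point on any sufficient problem. On strictly feasible sufficient problems, with the linear equations eliminated, the method of [23] then drives the residual to zero from every starting point. For almost all $a$ it attains the order $\min\{1+\delta,4-\delta,2\}$, where $\delta\in(0,3)$ is the LM exponent. In contrast, (1.4) can produce $2^n-1$ spurious local minimizers already for $s=x+q$.

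Section 2 proves necessity in (1.5). Section 3 proves sufficiency and analyzes the LM method. Section 4 shows that, for reformulations with bounded level sets and no spurious stationary points, two restrictions of our construction are unavoidable. Section 5 concludes.

## 2. Smooth reformulations with few auxiliary variables

Write $\mathcal C_w=\{(x,s):x\ge0,\ s\ge0,\ xs=w\}$.

**Lemma 2.1.** (a) *Any $(x,s),(x',s')\in\mathcal C_w$ satisfy $(x_i-x_i')(s_i-s_i')\le0$ for all $i$. If equality holds, the two $i$-th pairs coincide when $w_i>0$ and lie on a common coordinate axis when $w_i=0$.*

(b) *If (1.1) is sufficient and $D$ is a positive diagonal matrix, then the matrix*

$$\begin{pmatrix}P&Q&R\\ D&I&0\end{pmatrix} \tag{2.1}$$

*is nonsingular.*

**Proof.** For $w_i>0$, the function $s_i=w_i/x_i$ is strictly decreasing. For $w_i=0$, the product equals $-x_is_i'-x_i's_i$. This gives (a). A null vector of (2.1) has $\Delta x_i\Delta s_i=-D_{ii}\Delta x_i^2$. By (1.2), $\Delta x=\Delta s=0$, and then $\Delta y=0$. □

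**Definition 2.1.** A $C^1$ mapping $\Phi:\mathbb R^n\times\mathbb R^n\times\mathbb R^\ell\to\mathbb R^N$ is a *complementarity mapping* for $w$ with $\ell$ auxiliary variables if

(a) $(x,s)\in\mathcal C_w$ exactly when $\Phi(x,s,t)=0$ for some $t$;

(b) the zeros of $\Phi$ with $(x,s)$ in any bounded set form a bounded set.

Condition (b) is empty for $\ell=0$. It excludes devices such as $e^{t}\phi(x,s)$, whose residual can be made small at points unrelated to a solution.

A complementarity mapping gives the *full system*

$$F(x,s,y,t)=\begin{pmatrix}Px+Qs+Ry-a\\ \Phi(x,s,t)\end{pmatrix}=0. \tag{2.2}$$

For a sufficient problem, Lemma 2.1(b) with $D=I$ shows that the solutions of the linear equations are parametrized affinely by $u=x+s\in\mathbb R^n$. Eliminating these equations gives the *reduced system*

$$F(u,t)=\Phi(x(u),s(u),t)=0. \tag{2.3}$$

We identify (2.3) with the restriction of (2.2) to the points satisfying the linear equations.

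Let $\bar x=\bar s=\sqrt w$. With few auxiliary variables, $\Phi$ must be flat at this point of $\mathcal C_w$ in some direction that moves $s$.

**Lemma 2.2.** *Let $\Phi$ be a complementarity mapping with $\ell<n_0$. There exist $\bar t,e\in\mathbb R^\ell$ and a nonzero $v\in\mathbb R^n$ supported on $\mathcal I_0$ such that $\Phi(\bar x,\bar s,\bar t)=0$ and*

$$\Phi(\bar x,\bar s+\varepsilon v,\bar t+\varepsilon e)=o(\varepsilon)\quad\text{as }\varepsilon\to0. \tag{2.4}$$

**Proof.** If $\eta\in[0,1]^n$ is supported on $\mathcal I_0$, then $(\bar x,\bar s+\eta)\in\mathcal C_w$. Choose $t(\eta)$ with $\Phi(\bar x,\bar s+\eta,t(\eta))=0$. These vectors lie in a bounded set $T$.

Fix an integer $k\ge1$. For $j\ge1$, consider the $j^{n_0}$ such vectors $\eta$ whose entries on $\mathcal I_0$ belong to $\{1/(jk),\dots,j/(jk)\}$. Their mutual distances are at least $1/(jk)$. The set $T$ can be covered by at most $C(jk)^\ell$ sets of diameter at most $1/(jk)$. Since $\ell<n_0$, for large $j$ we find two distinct vectors $\eta_k,\eta_k'$ with

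$$\|t(\eta_k)-t(\eta_k')\|\le\|\eta_k-\eta_k'\|.$$

Both vectors tend to zero as $k\to\infty$. Along a subsequence, $t(\eta_k)$ and $t(\eta_k')$ tend to the same $\bar t$, and

$$\frac{(\eta_k-\eta_k',\ t(\eta_k)-t(\eta_k'))}{\|\eta_k-\eta_k'\|}\to(v,e),\qquad\|v\|=1.$$

The mapping $\Phi$ is $C^1$ and vanishes along both sequences. Hence $\Phi(\bar x,\bar s,\bar t)=0$ and $\Phi'(\bar x,\bar s,\bar t)(0,v,e)=0$, which gives (2.4). □

The next proof joins this flat point to a strictly complementary point by a nearly level valley. The error bound puts a barrier across the valley, and we place the solution beyond the barrier.

**Theorem 2.1.** *Let $\Phi$ be a complementarity mapping with $\ell<n_0$, and let $F$ denote either (2.2) or (2.3). Assume that (1.3) holds at all zeros of $F$ whenever (1.1) is monotone and has a unique solution, which is strictly complementary. Then there are a symmetric positive definite $M$, a vector $q$ and a compact set $K$ such that, for the problem with linear equations $s-Mx=q$,*

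$$0<\min_{K}\|F\|<\min_{\partial K}\|F\|. \tag{2.5}$$

*In particular, this problem and all problems with sufficiently close linear data have a spurious local minimizer.*

**Proof.** Take $\bar t,v,e$ from Lemma 2.2. Choose a unit vector $h$ that is positive on $\mathcal I_0$, zero on $\mathcal I_+$, and satisfies $h^Tv\ne0$. Multiplying $(v,e)$ by a nonzero scalar, we may assume that $h^Tv=-2$. Put $\Pi=I-hh^T$ and $b=\Pi v$, so that $v=b-2h$. We use the coordinates

$$\xi=x-\bar x,\qquad \eta=s-\bar s,\qquad \sigma=h^T\xi,\qquad \zeta=\Pi\xi.$$

Choose $L$ so that every zero of $\Phi$ with $\|\xi\|,\|\eta\|\le2$ has $\|t\|<L$, and set

$$K=\{(x,s,t):\|\xi\|\le2,\ \|\eta\|\le2,\ \|t\|\le L,\ \sigma\le1\}.$$

The matrix

$$M_\varepsilon=\Pi+\varepsilon(hh^T-bh^T-hb^T)$$

is symmetric, and it is positive definite when $\varepsilon>0$ and $\varepsilon\|b\|^2<1$. Let $F^\varepsilon=(r,\Phi)$ be the full system with linear residual

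$$r=\eta-M_\varepsilon\xi-\varepsilon v=\eta-\zeta-\varepsilon\big[(\sigma-2-b^T\zeta)h+(1-\sigma)b\big]. \tag{2.6}$$

We prove (2.5) for all small $\varepsilon>0$ in four steps.

*Step 1. The residual is $o(\varepsilon)$ at an interior point.* The point $(\bar x,\bar s+\varepsilon v,\bar t+\varepsilon e)$ is interior to $K$. It has $r=0$, and $\|F^\varepsilon\|=o(\varepsilon)$ there by (2.4).

*Step 2. There is no zero in $K$.* Suppose that $F^\varepsilon$ vanishes at a point of $K$. Compare this point with $(\bar x+2h,\bar s)\in\mathcal C_w$. Lemma 2.1(a), (2.6) and $-2\le\sigma\le1$ give

$$
\begin{aligned}
0\ge(\xi-2h)^T\eta&=\|\zeta\|^2+\varepsilon(2-\sigma)^2+\varepsilon(3-2\sigma)b^T\zeta\\
&\ge\|\zeta\|^2+\varepsilon-7\varepsilon\|b\|\|\zeta\|\ \ge\ \varepsilon-\tfrac{49}{4}\varepsilon^2\|b\|^2.
\end{aligned}
$$

This is impossible for small $\varepsilon>0$.

*Step 3. The residual is bounded below on the outer boundary.* Let $\Gamma$ be the part of $K$ where $\|\xi\|=2$, $\|\eta\|=2$ or $\|t\|=L$. A zero of $F^0$ has $\eta=\zeta$, and comparison with $(\bar x,\bar s)$ gives $\|\zeta\|^2=\xi^T\eta\le0$. Thus $\eta=0$ and $\xi=\sigma h$, where $\sigma\ge0$ because $x\ge0$. In $K$ we also have $\sigma\le1$, so $F^0$ has no zero on the compact set $\Gamma$. Since $F^\varepsilon\to F^0$ uniformly on $K$, the norm $\|F^\varepsilon\|$ has a positive lower bound on $\Gamma$ that is independent of small $\varepsilon$.

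*Step 4. The residual is at least of order $\varepsilon$ where $\sigma=1$.* Consider the auxiliary wLCP with linear equations

$$\xi-\Pi\eta=h, \tag{2.7}$$

and let $\hat F$ be its full system. It is monotone and has the strictly complementary solution $(\bar x+h,\bar s)$. The difference from any other solution satisfies $\Delta x=\Pi\Delta s$ and $\Delta x^T\Delta s\le0$, so $\Delta x=0$. Since $\bar x+h>0$, the equation $xs=w$ then gives $\Delta s=0$. Hence the solution is unique.

By assumption, the local error bound holds at every zero for (2.7). These zeros form a compact set, and $\|\hat F\|$ is bounded below on $K$ outside any neighborhood of it. Therefore, for some $C$,

$$\|\xi-h\|+\|\eta\|\le C\|\hat F\|\quad\text{on }K. \tag{2.8}$$

For the reduced system, (2.8) is obtained at the points of $K$ satisfying (2.7).

Now take a point of $K$ with $\sigma=1$. Then $\zeta=\xi-h$, and (2.6) becomes

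$$r=\eta-\zeta+\varepsilon(1+b^T\zeta)h.$$

Applying $\Pi$ gives $\xi-\Pi\eta-h=-\Pi r$. Thus $\|\hat F\|\le\|F^\varepsilon\|$, and $r=0$ implies (2.7). Applying $h^T$ and using (2.8), we obtain, for $\varepsilon\|b\|\le1$,

$$\varepsilon=h^Tr-h^T\eta-\varepsilon b^T\zeta\le\|r\|+\|\eta\|+\|\xi-h\|\le(1+C)\|F^\varepsilon\|.$$

Steps 3 and 4 cover $\partial K$. Together with Steps 1 and 2, they prove (2.5) for the full system. For the reduced system, replace $K$ by $K\cap\{r=0\}$. This set contains the point of Step 1, and its relative boundary lies in $\partial K$. Finally, fix $\varepsilon$. The strict inequalities (2.5) persist under small changes of the data. □

**Remark 2.1.** (a) The hypothesis is used only for (2.7). Suppose that $\Phi$ is built from $C^1$ complementarity functions with nonzero gradients at their strictly complementary zeros. A null vector of the Jacobian for (2.7) has $\Delta s_i=0$ on $\mathcal I_0$, $\Delta x_i=-\Delta s_i$ on $\mathcal I_+$, and $\Delta x=\Pi\Delta s=\Delta s$. It is therefore zero, and (1.3) holds. So all these functions have spurious local minimizers when $n_0\ge1$. If they are jointly continuous in their arguments and the weight, then (2.5) persists for nearby positive weights.

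(b) The proof also covers $C^2$ merit functions $\psi\ge0$ that are not sums of squares, with $\sqrt\psi$ in place of $\|\Phi\|$. Differentiability enters only through Lemma 2.2. Its argument, applied to $\nabla\psi$ along the zeros of $\psi$, gives a null vector of the Hessian, along which $\psi=o(\varepsilon^2)$.

These minimizers trap the LM method. We recall the method of [23], writing $F_k=F(z_k)$ and $J_k=F'(z_k)$.

**Algorithm 2.1** (Zhao and Tang [23]). The parameters are $\mu_0>m_0>0$, $0<p_0\le p_1\le p_2<1$, $\theta\in[0,1]$, $\tau\in(0,1]$ and $\delta\in(0,3)$. Starting from $z_0$ and $\mathcal W_0=\|F_0\|^2$, repeat the following while $J_k^TF_k\ne0$.

Step 1: Put $\lambda_k=\mu_k[(1-\theta)\|F_k\|^\delta+\theta\|J_k^TF_k\|^\delta]$ and $d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k$.

Step 2: Put $Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2$ and $\tilde r_k=(\mathcal W_k-\|F(z_k+d_k)\|^2)/Pred_k$.

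Step 3: Take $z_{k+1}=z_k+d_k$ if $\tilde r_k\ge p_0$, and $z_{k+1}=z_k$ otherwise. Put $\mathcal W_{k+1}=(1-\tau)\mathcal W_k+\tau\|F_{k+1}\|^2$.

Step 4: Take $\mu_{k+1}=4\mu_k$ if $\tilde r_k<p_1$, $\mu_{k+1}=\max\{\mu_k/4,m_0\}$ if $\tilde r_k>p_2$, and $\mu_{k+1}=\mu_k$ otherwise.

By [23, Lemma 2.2],

$$\|F_k\|^2\le\mathcal W_k,\qquad\mathcal W_{k+1}\le\mathcal W_k\le\|F_0\|^2. \tag{2.9}$$

**Theorem 2.2.** *Let $F$ be $C^1$ and satisfy (2.5) on a compact set $K$, and let $\theta<1$. For a nonempty open set of starting points, all iterates of Algorithm 2.1 remain in $K$.*

**Proof.** Let $\nu=\min_K\|F\|$ and $K_\gamma=\{z\in K:\|F(z)\|\le\nu+\gamma\}$. As $\gamma\downarrow0$, these compact sets decrease to a set of interior stationary points. Hence $\max_{K_\gamma}\|F'^TF\|\to0$, while $\mathrm{dist}(K_\gamma,\partial K)$ stays bounded away from zero. If $z_k\in K_\gamma$, then

$$\|d_k\|\le\frac{\|J_k^TF_k\|}{m_0(1-\theta)\nu^\delta}.$$

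For small $\gamma$ this forces $z_k+d_k\in K$. By (2.9) and induction, $z_0\in K_\gamma$ implies $z_k\in K_\gamma$ for all $k$. The set $K_\gamma$ has nonempty interior. □

The matrix in Theorem 2.1 may be ill-conditioned. For the function (1.4), the identity matrix is enough, even with positive weights.

**Example 2.1.** Let $n=1$, $(q,c)\ne(0,0)$ and $F=(s-x-q,\ \phi^c(x,s))$. With $u=x+s$, $v=s-x$ and $H=(u^2+v^2)/2+2c$,

$$\|F\|^2=(v-q)^2+H^3-2u^3H^{3/2}+u^6.$$

Let $v^*$ minimize the strongly convex function $(v-q)^2+(v^2/2+2c)^3$. Then $H>0$ at $(0,v^*)$. At this point the gradient of $\|F\|^2$ vanishes, and its Hessian is diagonal, with entries $3H^2$ and a number at least $2$. So $(0,v^*)$ is a strict local minimizer with $\phi^c=-H^{3/2}\ne0$.

In dimension $n$, if $(q_i,w_i)\ne(0,0)$ for all $i$, the problem $s=x+q$ therefore has at least $2^n-1$ spurious strict local minimizers. Theorem 2.2 applies to each of them. This is consistent with [23, Theorem 2.1], which asserts only $\liminf\|J_k^TF_k\|=0$.

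## 3. A new smooth reformulation and the convergence of Algorithm 2.1

### 3.1. The new system

Let $\rho(t)=te^{-1/t}$ for $t>0$ and $\rho(t)=0$ for $t\le0$. This function is $C^\infty$, and it maps $(0,\infty)$ onto itself with positive derivative. With $\alpha_+=\max\{\alpha,0\}$, define

$$g(\alpha,t)=(\alpha-\rho(t))\big(1+e^{-t(\alpha-\rho(t))}\big),$$

$$\varphi_c(\alpha,\beta)=\alpha+\beta-\sqrt{\alpha^2+\beta^2+2c}+\rho(\alpha_+\beta_+-c)\qquad(c>0).$$

Let $\Phi^*$ have the components

$$g(x_i,t_i),\quad g(s_i,-t_i)\quad(i\in\mathcal I_0),\qquad\qquad\varphi_{w_i}(x_i,s_i)\quad(i\in\mathcal I_+). \tag{3.1}$$

Both (2.2) and (2.3) are then square, and (2.3) has $n+n_0$ unknowns.

The function $\varphi_c$ is Kanzow's smoothed function [11] with a penalty term in the spirit of Chen, Chen and Kanzow [4]. The curve $(\rho(t),\rho(-t))$ is a version of Stein's lifting [21]. The new ingredient is the second factor of $g$. Without it, all derivatives in $t_i$ vanish at $t_i=0$, and spurious stationary points appear there. With it, $g$ is strictly decreasing in $t$ wherever $g\ne0$.

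**Lemma 3.1.** *$\Phi^*$ is a $C^\infty$ complementarity mapping with $n_0$ auxiliary variables. Moreover:*

(a) *$|g(\alpha,t)|\ge|\alpha-\rho(t)|$ and $\partial_\alpha g>0$ everywhere, and $\partial_tg<0$ wherever $g\ne0$;*

(b) *both partial derivatives of $\varphi_c$ are positive everywhere.*

**Proof.** Put $v=\alpha-\rho(t)$. Clearly $|g|\ge|v|$, and $g=0$ exactly when $v=0$. Also

$$\partial_\alpha g=1+(1-tv)e^{-tv}\ge1-e^{-2},\qquad\partial_tg=-\rho'(t)\,\partial_\alpha g-v^2e^{-tv}.$$

This proves (a). The two equations for $i\in\mathcal I_0$ mean that $(x_i,s_i)=(\rho(t_i),\rho(-t_i))$. This curve runs once through the two nonnegative half-axes and tends to infinity with $|t_i|$.

The last term of $\varphi_c$ is smooth on the open positive quadrant and vanishes near its complement. So it is $C^\infty$, and its partial derivatives are nonnegative. The remaining part of $\varphi_c$ has positive partial derivatives and has the sign of $\alpha_+\beta_+-c$. This proves (b), and shows that $\varphi_c=0$ exactly when $\alpha,\beta>0$ and $\alpha\beta=c$. □

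**Theorem 3.1.** *Let (1.1) be sufficient, and let $F$ be (2.2) or (2.3) with $\Phi=\Phi^*$.*

(a) *Every stationary point of $\|F\|^2$ is a zero of $F$.*

(b) *The local error bound holds at every strictly complementary zero, isolated or not.*

(c) *If (1.1) is strictly feasible and $F$ is the reduced system, then $\|F\|$ has bounded level sets.*

**Proof.** (a) Let $\psi=\frac12\|\Phi^*\|^2$. At a stationary point, $\nabla_t\psi=0$ and

$$P^Tr+\nabla_x\psi=0,\qquad Q^Tr+\nabla_s\psi=0,\qquad R^Tr=0. \tag{3.2}$$

Here $r$ is the linear residual for (2.2) and a Lagrange multiplier for (2.3). For $i\in\mathcal I_0$, the equation $\partial\psi/\partial t_i=0$ reads

$$g(x_i,t_i)\,(\partial_tg)(x_i,t_i)=g(s_i,-t_i)\,(\partial_tg)(s_i,-t_i).$$

By Lemma 3.1(a), $g(x_i,t_i)$ and $g(s_i,-t_i)$ have the same sign in $\{-1,0,1\}$. This is also the sign of both $\partial\psi/\partial x_i$ and $\partial\psi/\partial s_i$. For $i\in\mathcal I_+$, these two derivatives have the sign of $\varphi_{w_i}(x_i,s_i)$.

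Hence $\nabla_x\psi=D\nabla_s\psi$ for a positive diagonal $D$. By (3.2), $(r,\nabla_s\psi)$ is a null vector of the transpose of (2.1). So $r=0$ and $\nabla_s\psi=0$, and the sign relations give $\Phi^*=0$.

(b) It suffices to treat (2.2), since (2.3) is its restriction to an affine set containing all zeros. Let $(x^*,s^*,y^*,t^*)$ be a strictly complementary zero. Split $\mathcal I_0$ into the set $\mathcal B$ where $t_i^*>0$ and the set $\mathcal N$ where $t_i^*<0$. For $\Delta=(\Delta x,\Delta s,\Delta y)$, let $T\Delta$ consist of

$$P\Delta x+Q\Delta s+R\Delta y,\quad\Delta s_{\mathcal B},\quad\Delta x_{\mathcal N},\quad\nabla\varphi_{w_i}(x_i^*,s_i^*)^T(\Delta x_i,\Delta s_i)\ \ (i\in\mathcal I_+).$$

If $T\Delta=0$, then $\Delta x_i\Delta s_i\le0$ for all $i$. By (1.2) these products vanish, and Lemma 3.1(b) gives $\Delta x_i=\Delta s_i=0$ on $\mathcal I_+$. Consequently, adding a small element of $\ker T$ to $(x^*,s^*,y^*)$ gives another solution of (1.1).

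Take a nearby point $z=(x,s,y,t)$, and write

$$(x,s,y)-(x^*,s^*,y^*)=\Delta^0+\Delta^1,\qquad\Delta^0\in\ker T,\quad\Delta^1\perp\ker T.$$

By Lemma 3.1(a), $|s_i|\le\|F(z)\|$ on $\mathcal B$ and $|x_i|\le\|F(z)\|$ on $\mathcal N$. The displacements of the pairs in $\mathcal I_+$ come from $\Delta^1$ alone. Taylor expansion of $\varphi_{w_i}$ therefore gives

$$\|\Delta^1\|\le C_1\|T\Delta^1\|\le C_2\big(\|F(z)\|+\|\Delta^1\|^2\big).$$

Thus $\|\Delta^1\|\le2C_2\|F(z)\|$ in a small neighborhood.

Let $(x',s',y')=(x^*,s^*,y^*)+\Delta^0$, and let $t'$ be its auxiliary vector. For $i\in\mathcal B$, the inverse of $\rho$ is Lipschitz near $x_i^*>0$, so

$$|t_i-t_i'|\le C_3\big(|\rho(t_i)-x_i|+|x_i-x_i'|\big)=O(\|F(z)\|).$$

The same argument applies on $\mathcal N$ with $s_i$ and $-t_i$. This proves (1.3).

(c) Suppose that $\|F\|\le L$ along a sequence. We claim that $x_i,s_i\ge-L$, and that $x_i\to\infty$ implies $\limsup s_i\le0$, and likewise with $x_i$ and $s_i$ exchanged.

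For $i\in\mathcal I_0$, we have $|x_i-\rho(t_i)|\le L$ and $|s_i-\rho(-t_i)|\le L$, which gives the lower bounds. If $x_i\to\infty$, then $t_i\to\infty$, and eventually $s_i(1+e^{t_is_i})\le L$. So $\limsup s_i\le0$.

For $i\in\mathcal I_+$, the lower bounds follow from $\varphi_c(\alpha,\beta)<\alpha$ for $\alpha<0$ and symmetry. Moreover, $\varphi_c(\alpha,\beta)\to\infty$ if $\alpha\to\infty$ while $\beta$ stays above a positive constant. This proves the claim.

If $(x,s)$ is unbounded, pass to a subsequence along which every coordinate converges in $[-L,\infty]$ and some coordinate tends to $\infty$. Let $(x^\circ,s^\circ)$ be strictly feasible. By the claim, each product $(x_i-x_i^\circ)(s_i-s_i^\circ)$ is bounded or tends to $-\infty$, and at least one tends to $-\infty$. This contradicts (1.2). So $(x,s)$ is bounded, and then $t$ is bounded because $\rho(|t_i|)\le\max\{x_i,s_i\}+L$. □

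Theorems 2.1 and 3.1 prove (1.5) for both the full and the reduced system. When $\ell>n_0$, append an equation $t_j=0$ for each surplus variable.

### 3.2. Global convergence and convergence rate

For the rate we use [23, Theorem 3.1]. If Algorithm 2.1 converges to a zero at which (1.3) holds and near which $F'$ is Lipschitz, that theorem shows that $\mathrm{dist}(z_k,F^{-1}(0))$ tends to zero with order at least $\min\{1+\delta,4-\delta,2\}$.

**Theorem 3.2.** *Let (1.1) be sufficient and strictly feasible. Apply Algorithm 2.1 to (2.3) with $\Phi=\Phi^*$, from any starting point. Either it stops at a solution, or the following statements hold.*

(a) *The sequence $\{z_k\}$ is bounded, $\|F_k\|\to0$, and every accumulation point gives a solution of (1.1).*

(b) *If $\{z_k\}$ converges to a strictly complementary zero, then $\mathrm{dist}(z_k,F^{-1}(0))\to0$ with order at least $\min\{1+\delta,4-\delta,2\}$.*

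(c) *The hypothesis of (b) holds whenever $a$ lies outside a null set that depends only on $(P,Q,R,w)$. This set is empty if $w>0$.*

**Proof.** The algorithm stops only at stationary points, and these are zeros by Theorem 3.1(a).

(a) Boundedness follows from (2.9) and Theorem 3.1(c). Let $\mathcal W^*=\lim\mathcal W_k$. The update of $\mathcal W_k$ shows that $\|F_k\|^2\to\mathcal W^*$.

Suppose that $\mathcal W^*>0$. The iterates eventually lie in a compact set without zeros, so $\|F_k\|$ and $\|J_k^TF_k\|$ lie between positive constants. The same is then true of $\lambda_k/\mu_k$. Since $\mu_k\ge m_0$, there are $c,C>0$ such that, for large $k$,

$$\|d_k\|\le\frac C{\mu_k},\qquad Pred_k\ge F_k^TJ_k(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k\ge\frac c{\mu_k}.$$

The trial points are bounded, so $\|F(z_k+d_k)\|^2\le\|F_k+J_kd_k\|^2+O(\|d_k\|^2)$. With (2.9), this gives $\tilde r_k\ge1-O(1/\mu_k)$. Hence $\{\mu_k\}$ is bounded, and $\tilde r_k\ge p_1$ infinitely often. At all such large $k$,

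$$\mathcal W_k-\mathcal W_{k+1}\ge\tau p_1Pred_k\ge\frac{\tau p_1c}{\sup_j\mu_j}.$$

This contradicts the convergence of $\mathcal W_k$.

(b) This follows from Theorem 3.1(b) and [23, Theorem 3.1].

(c) The degenerate points of $\mathcal C_w$ form a finite union of manifolds of dimension at most $n-1$, which is empty if $w>0$. The right-hand sides $a\in\mathbb R^{n+m}$ that admit a degenerate solution thus form a null set. Let $a$ lie outside it.

Suppose that there are two solutions. By (1.2) and Lemma 2.1(a), their pairs agree on $\mathcal I_+$ and lie on common axes on $\mathcal I_0$. Follow the line through them, in a direction in which some coordinate of $(x,s)$ decreases, until a positive coordinate first reaches zero. This gives a degenerate solution, a contradiction. So the solution is unique and strictly complementary. Its auxiliary vector is also unique, and (a) implies convergence to this zero. □

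## 4. Limits of general smooth reformulations

The mapping $\Phi^*$ is not analytic, and Theorem 3.1(b) excludes degenerate solutions. We now examine these restrictions in a wider class, which allows any number of unknowns and any dependence on the data. It suffices to consider

$$x\ge0,\quad s\ge0,\quad s=x+q,\quad xs=w, \tag{4.1}$$

with $w$ fixed. Its solution is $x_i^*(q)=\big(-q_i+\sqrt{q_i^2+4w_i}\big)/2$.

**Assumption 4.1.** *The mappings $F:\mathbb R^N\times\mathbb R^n\to\mathbb R^{N'}$ and $\pi:\mathbb R^N\times\mathbb R^n\to\mathbb R^n$ are $C^2$. For every $q$, the function $\|F(\cdot,q)\|$ has bounded level sets, its zero set $Z(q)$ is nonempty, and $\pi(z,q)=x^*(q)$ for all $z\in Z(q)$.*

The reduced system of Section 3 satisfies this assumption, with $\pi=(u-q)/2$. We use three known results.

**(R1)** If a $C^2$ mapping satisfies (1.3) at all its zeros, then its zero set is locally a $C^1$ submanifold without boundary [2, 20].

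**(R2)** A nonempty compact real analytic set of dimension $k$ is triangulable [13], hence a neighborhood retract, and has nonzero $k$-th homology modulo $2$ [3]. Compact $C^1$ submanifolds without boundary have the same properties.

**(R3)** If $X\subset\mathbb R^j\times\mathbb R^n$ is a real algebraic set, then the Euler characteristic of its fiber over $x\in\mathbb R^n$ equals $\sum_i\mathrm{sgn}\,f_i(x)$ for finitely many polynomials $f_i$ [17].

The next lemma adapts an argument used for Polyak-Łojasiewicz functions in [5].

**Lemma 4.1.** *Under Assumption 4.1, fix $q$ and suppose that $\|F(\cdot,q)\|^2$ has no spurious stationary point. If $Z(q)$ is a real analytic set or locally a $C^1$ submanifold, then it is a single point.*

**Proof.** Write $f=\|F(\cdot,q)\|^2$ and $Z=Z(q)$. For small $c>0$, the set $\{f\le c\}$ lies in a neighborhood that retracts onto $Z$. Let $B$ be a closed ball containing $Z$. On the compact set $\{c\le f\le\max_Bf\}$, the gradient of $f$ is bounded away from zero. So after a fixed time, the negative gradient flow maps $B$ into $\{f\le c\}$, and it fixes $Z$ pointwise. Thus $Z$ is a retract of $B$ and is contractible. By (R2) it has dimension zero, and it is connected. □

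**Theorem 4.1.** *Let Assumption 4.1 hold with $w_1=0$, and suppose that there are no spurious stationary points for any $q$.*

(a) *For every $q$ with $q_1=0$, the local error bound fails at some point of $Z(q)$.*

(b) *The mappings $F$ and $\pi$ are not both real analytic.*

**Proof.** (a) Suppose that (1.3) holds on all of $Z(q)$. By (R1) and Lemma 4.1, $Z(q)$ is one point $z^*$. Then (1.3) makes $\partial_zF(z^*,q)$ injective, so the Hessian of $\|F(\cdot,q)\|^2$ at $z^*$ is positive definite. The implicit function theorem gives stationary points $z(q')$ that are $C^1$ in $q'$ near $q$. They are zeros, so $x^*(q')=\pi(z(q'),q')$ is $C^1$. This contradicts $x_1^*(q')=\max\{0,-q_1'\}$.

(b) Suppose that both mappings are analytic. By Lemma 4.1, each $Z(q)$ is one point $z(q)$. For any closed ball centered at $z(0)$ and all sufficiently small $q$, the minimum of $\|F(\cdot,q)\|$ over the ball is attained in its interior. The minimizer is stationary and so equals $z(q)$. Hence $z(q)\to z(0)$ as $q\to0$.

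Let $e_1$ be the first unit vector. Apply the analytic curve selection lemma [14] to the set $\{(z,v):F(z,ve_1)=0,\ v>0\}$ at $(z(0),0)$. After reparametrization, it gives an analytic arc $\gamma$ and an integer $k\ge1$ with

$$F(\gamma(\sigma),\sigma^ke_1)=0$$

for small $\sigma>0$. By analyticity, this holds for small $\sigma$ of either sign.

If $k$ is even, uniqueness of the zero gives $\gamma(\sigma)=\gamma(-\sigma)$. Then $\gamma$ is analytic in $\sigma^2$, and $k$ can be halved. So we may take $k$ odd. The analytic function $\pi_1(\gamma(\sigma),\sigma^ke_1)$ now equals $\max\{0,-\sigma^k\}$. It vanishes for $\sigma>0$ but not for $\sigma<0$, which is impossible. □

For polynomial reformulations the obstruction is exponential in $n$ and holds for all weights. The summation over signs below is the fan argument of real algebraic geometry; see [1].

**Theorem 4.2.** *Let Assumption 4.1 hold with polynomial $F$ and $\pi$ and any $w\ge0$. There is a nonempty open set of vectors $q$ for which the Euler characteristic $\chi(Z(q))$ is divisible by $2^n$. For these $q$, the function $\|F(\cdot,q)\|^2$ has a spurious stationary point. If its Hessian is nonsingular at every stationary point, it has at least $2^n-1$ of them.*

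**Proof.** Consider the algebraic family

$$X_x=\{(z,s):xs=w,\ F(z,s-x)=0,\ \pi(z,s-x)=x\},\qquad x\in\mathbb R^n.$$

If $x>0$, then $X_x$ is homeomorphic to $Z(w/x-x)$. If $x$ has a negative entry, then $X_x$ is empty. By (R3), $\chi(X_x)=\sum_i\mathrm{sgn}\,f_i(x)$, and we may discard any $f_i$ that is identically zero.

Let $D\ge2$ be an integer exceeding the degrees of all $f_i$, and put $x^\circ=(\varepsilon,\varepsilon^D,\dots,\varepsilon^{D^{n-1}})$. Distinct monomials of $f_i$ have distinct orders in $\varepsilon$ at this point. So for small $\varepsilon$ and all $x$ near $x^\circ$, one term of each $f_i$ exceeds the sum of the absolute values of the others in magnitude.

It follows that, for $\omega\in\{-1,1\}^n$, the sign of $f_i(\omega x)$ is a monomial in $\omega$ with coefficient $\pm1$. Its sum over $\omega$ is $0$ or $\pm2^n$. Since $X_{\omega x}$ is empty unless all $\omega_j=1$,

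$$\chi(X_x)=\sum_\omega\chi(X_{\omega x})\equiv0\pmod{2^n}.$$

The map $x\mapsto w/x-x$ is a local diffeomorphism on the positive orthant, so we obtain an open set of vectors $q$.

For these $q$, the set $Z(q)$ is not a single point, and Lemma 4.1 gives a spurious stationary point. If the Hessian is nonsingular at every stationary point, then $Z(q)$ is finite and nonempty, so it has at least $2^n$ points. The Morse inequalities on $\mathbb R^N$ [16] then give at least $2^n-1$ stationary points of index one. None of them is a zero. □

**Remark 4.1.** The divisor $2^n$ is sharp. Put $x_i=u_i^2$ and $s_i=v_i^2$, and use the real and imaginary parts of the equations $(v_i+\mathrm iu_i)^2=q_i+2\mathrm i\sqrt{w_i}$. If no right-hand side vanishes, this system has exactly $2^n$ zeros. By the minimum modulus principle, it has no spurious local minimizer. So "stationary point" cannot be replaced by "local minimizer" in Theorems 4.1(b) and 4.2.

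## 5. Conclusions

Among complementarity mappings in the sense of Definition 2.1, exactly one auxiliary variable per zero weight is needed to obtain (G) and (L) on all monotone problems. The system (3.1) attains this number. On sufficient and strictly feasible problems, its reduced form turns the stationarity guarantee for Algorithm 2.1 into convergence to the solution set from every starting point. The rate is quadratic for $\delta\in[1,2]$ and almost all right-hand sides. Under Assumption 4.1, and with a zero weight, the absence of spurious stationary points rules out both analyticity and an error bound at all degenerate zeros. These results are theoretical, and we have not compared (3.1) numerically with semismooth or interior-point methods.

## References

[1] C. Andradas, L. Bröcker and J. M. Ruiz, *Constructible Sets in Real Geometry*, Springer, Berlin, 1996.

[2] R. Behling and A. Iusem, *The effect of calmness on the solution set of systems of nonlinear equations*, Math. Program., 2013, 137, 155–165.

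[3] A. Borel and A. Haefliger, *La classe d'homologie fondamentale d'un espace analytique*, Bull. Soc. Math. France, 1961, 89, 461–513.

[4] B. Chen, X. Chen and C. Kanzow, *A penalized Fischer-Burmeister NCP-function*, Math. Program., 2000, 88, 211–216.

[5] C. Criscitiello, Q. Rebjock and N. Boumal, *If a smooth function is globally PŁ and coercive, then it has a unique minimizer*, Race to the Bottom (research blog), 2025.

[6] L. Ding and S. J. Wright, *On squared-variable formulations*, arXiv:2310.01784.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[8] F. Facchinei and J. Soares, *A new merit function for nonlinear complementarity problems and a related algorithm*, SIAM J. Optim., 1997, 7, 225–247.

[9] J. Y. Fan and Y. X. Yuan, *On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption*, Computing, 2005, 74, 23–39.

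[10] A. Fischer, *A special Newton-type optimization method*, Optimization, 1992, 24, 269–284.

[11] C. Kanzow, *Some noninterior continuation methods for linear complementarity problems*, SIAM J. Matrix Anal. Appl., 1996, 17, 851–868.

[12] E. Levin, J. Kileel and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Program., 2025, 209, 63–111.

[13] S. Łojasiewicz, *Triangulation of semi-analytic sets*, Ann. Scuola Norm. Sup. Pisa, 1964, 18, 449–474.

[14] S. Łojasiewicz, *Ensembles semi-analytiques*, IHÉS notes, Bures-sur-Yvette, 1965.

[15] O. L. Mangasarian, *Equivalence of the complementarity problem to a system of nonlinear equations*, SIAM J. Appl. Math., 1976, 31, 89–92.

[16] J. Milnor, *Morse Theory*, Princeton University Press, Princeton, 1963.

[17] A. Parusiński and Z. Szafraniec, *Algebraically constructible functions and signs of polynomials*, Manuscripta Math., 1997, 93, 443–456.

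[18] F. A. Potra, *Weighted complementarity problems: a new paradigm for computing equilibria*, SIAM J. Optim., 2012, 22, 1634–1654.

[19] F. A. Potra, *Sufficient weighted complementarity problems*, Comput. Optim. Appl., 2016, 64, 467–488.

[20] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions*, arXiv:2303.00096.

[21] O. Stein, *Lifting mathematical programs with complementarity constraints*, Math. Program., 2012, 131, 71–94.

[22] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, Comput. Suppl., 2001, 15, 239–249.

[23] L. Zhao and J. Tang, *Levenberg-Marquardt method with a general LM parameter and a nonmonotone trust region technique*, J. Appl. Anal. Comput., 2024, 14(4), 1959–1976.
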